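# Graph Label Selection Is Hard to Approximate Below 9/5, Even in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph label selection asks for $k$ vertices of a similarity graph such that every set of unselected vertices has a large boundary for its size. Cohen-Addad, Lattanzi and Meierhans proved that approximation factors below $3/2$ are NP-hard, and asked for a stronger bound or more natural hard instances. We give both: every constant factor below $9/5$ is NP-hard on unweighted planar graphs, and on the unit disk, Gaussian kernel and nearest neighbor graphs of points in the plane. The points may coincide, and the bandwidth and number of neighbors depend on the factor. We also show that, unless P = NP, the constant $9/5$ is optimal among reductions that encode vertex covers directly as label sets, even with arbitrary weights and auxiliary vertices.

## 1. Introduction

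An offline active learner sees a similarity graph $G=(V,E,w)$ on its data and chooses a set $L$ of points to be labeled. For labelings that vary little along edges, Guillory and Bilmes (2009) bound the prediction error by a quantity proportional to $1/\Psi(L)$, where

$$\Psi(L)=\min_{\emptyset\ne C\subseteq V\setminus L}\frac{w(C,V\setminus C)}{|C|}.$$

The graph label selection problem is to attain $\mathrm{OPT}_k=\max_{|L|\le k}\Psi(L)$.

Cohen-Addad, Lattanzi and Meierhans (2025) reach the value $\mathrm{OPT}_k$ with $O(k\log |V|)$ labels when the weights are polynomially bounded integers. They also show that distinguishing $\mathrm{OPT}_k\ge3$ from $\mathrm{OPT}_k\le2$ is NP-hard. To our knowledge, this factor $3/2$ is the best known lower bound. Their conclusion raises two questions about it: whether it can be increased, and whether it holds on more natural graphs.

We answer both questions. Our result covers the three standard ways of building a similarity graph from data (von Luxburg, 2007).

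**Theorem 1.1.** *Fix $0<\epsilon\le 1/2$. For each class below there is a constant $\tau>0$ such that it is NP-hard to distinguish $\mathrm{OPT}_k\ge\tau$ from $\mathrm{OPT}_k\le\tau/(9/5-\epsilon)$:*

1. *unweighted simple planar graphs of maximum degree $O(1/\epsilon)$;*
2. *unit disk graphs, which join points at distance at most $1$;*
3. *Gaussian kernel graphs, with $w(x,y)=\gamma^{\|x-y\|^2}$ for a suitable rational $\gamma=\gamma(\epsilon)\in(0,1)$;*
4. *$\kappa$-nearest neighbor graphs for a suitable $\kappa=O(1/\epsilon)$, which join two points if either is among the $\kappa$ nearest to the other, with ties broken arbitrarily.*

*In cases 2–4 the input is a multiset of rational points in the plane.*

Outside the plane, the bound also withstands a small amount of resource augmentation.

**Theorem 1.2.** *There is a constant $c>0$ such that the following holds for every fixed $0<\epsilon\le1/2$, with $s=1+c/\log(1/\epsilon)$ and $\tau=1/3$. On unweighted graphs of maximum degree $O(1/\epsilon)$, it is NP-hard to distinguish $\mathrm{OPT}_k\ge\tau$ from $\mathrm{OPT}_{\lfloor sk\rfloor}\le\tau/(9/5-\epsilon)$.*

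Both the earlier reduction and ours *encode* a graph $H$. The vertices of $H$ are candidate labels, vertex covers score at least $\tau$, and all other sets of candidates score at most $\tau/\alpha$. We call $\alpha$ the gap. Definition 3.1 allows an encoding to use arbitrary weights, vertex importances, auxiliary vertices and pre-labeled vertices. Even with this freedom, $9/5$ is the exact limit.

**Theorem 1.3** (Sharp Threshold for Encodings)**.** *Fix $\alpha>1$. On the class of graphs that have an encoding with gap $\alpha$, minimum vertex cover is*

- *NP-hard if $\alpha<9/5$, and*
- *solvable in polynomial time if $\alpha>9/5$.*

Theorem 1.3 limits a class of reductions. It does not give a $9/5$-approximation for general instances.

**Technical overview.** The gap is governed by the largest eigenvalue $\lambda(H)$ of the line graph of $H$. Using the corresponding eigenvector as edge weights gives gap $1+2/\lambda(H)$. Cubic graphs have $\lambda(H)=4$, which recovers $3/2$. Replacing every edge by a long odd path keeps vertex cover hard and brings the eigenvalue down towards $5/2$. The weights then roughly halve with each step away from a branch vertex. We simulate these weights with clusters of unweighted vertices or data points.

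For the converse, take an induced bipartite subgraph of $H$. Each of its sides gives a good label set, which is certified by a flow. We decompose the difference of the two flows into paths. The path values form a positive vector that bounds the eigenvalue of the subgraph, whatever auxiliary network the paths run through. A gap above $9/5$ therefore excludes long induced claws and induced bicliques, and vertex cover is tractable without these.

**Related work.** Cesa-Bianchi et al. (2010) studied the problem on unweighted trees. For polynomially bounded weights, John, Meierhans and Probst Gutenberg (2026) give an $\tilde O(\log^{1.5}|V|)$-approximation that respects the budget. The threshold version is a case of simultaneous source location (Andreev et al., 2009).

We take the link to vertex cover, the flow characterization and vertex importances from Cohen-Addad et al. (2025). Subdividing edges is due to Poljak (1974), and the special role of long claws goes back to Alekseev (1982). The positive half of Theorem 1.3 calls the independent set algorithm of Chudnovsky and Rzążewski (2026), which follows a quasi-polynomial algorithm of Gartland et al. (2024). Eigenvalue limits along growing paths were studied by Hoffman (1972). Our limit $5/2$ corresponds to the signless Laplacian index $9/2$ examined by Wang et al. (2009). Our use of grid drawings follows Clark, Colbourn and Johnson (1990).

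**Roadmap.** After the preliminaries, Section 3 defines encodings and Section 4 constructs ones with gap close to $9/5$. Section 5 proves Theorems 1.1 and 1.2, and Section 6 proves Theorem 1.3.

## 2. Preliminaries

**Cuts.** Graphs are simple and undirected, with positive weights. For disjoint vertex sets $A,B$, the total weight between them is $w(A,B)$. We write $\partial(C)=w(C,V\setminus C)$. Given importances $f:V\to\mathbb R_{>0}$, let $f(C)=\sum_{x\in C}f(x)$ and

$$\Psi^f(L)=\min_{\emptyset\ne C\subseteq V\setminus L}\partial(C)/f(C),$$

with $\Psi^f(V)=\infty$. The choice $f=1$ gives $\Psi$.

**Flows.** A flow $g$ assigns a signed value to each edge, relative to a fixed orientation. It is feasible if $|g(e)|\le w(e)$ for all $e$. Its net outflow at $x$ is $\mathrm{out}_g(x)$. The max-flow min-cut theorem gives the following (Cohen-Addad et al., 2025, Section 4 and Appendix B).

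**Fact 2.1.** *If $\Psi^f(L)\ge\tau$, there is a feasible flow $g$ with $\mathrm{out}_g(x)=\tau f(x)$ for every $x\notin L$.*

**Vertex covers.** Let $\mathrm{vc}(H)$ be the minimum size of a vertex cover of $H$. We use three known results.

- Inserting two new vertices into an edge increases $\mathrm{vc}$ by exactly one (Poljak, 1974).
- Deciding $\mathrm{vc}(H_0)\le k_0$ is NP-hard on planar graphs of maximum degree $3$ (Garey & Johnson, 1977).
- For some $c_0>0$, distinguishing $\mathrm{vc}(H_0)\le k_0$ from $\mathrm{vc}(H_0)>(1+c_0)k_0$ is NP-hard on cubic graphs (Alimonti & Kann, 2000; Chlebík & Chlebíková, 2006).

**Line graphs.** Write $e\sim e'$ if $e$ and $e'$ are distinct edges of $H$ with a common endpoint. Let $A_H$ be the adjacency matrix of this relation and $\lambda(H)$ its largest eigenvalue. By the Perron–Frobenius theorem, $\lambda(H)\le\lambda$ holds exactly when some $\mu:E(H)\to\mathbb R_{>0}$ satisfies

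$$\sum_{e'\sim e}\mu(e')\le\lambda\,\mu(e)\qquad\text{for all }e\in E(H).\tag{1}$$

Given such weights, $\deg(v)$ denotes the total $\mu$-weight of the edges at $v$.

## 3. Encoding Vertex Cover

**Definition 3.1** (Encoding)**.** An *encoding of $H$ with gap $\alpha>1$* consists of a weighted graph $G=(V,E,w)$ with $V(H)\subseteq V$, importances $f$, a threshold $\tau>0$ and a set $F\subseteq V\setminus V(H)$. For every $X\subseteq V(H)$ we require

- $\Psi^f(X\cup F)\ge\tau$ if $X$ is a vertex cover of $H$, and
- $\Psi^f(X\cup F)\le\tau/\alpha$ otherwise.

The size of $G$ is unrestricted, and its edges need not resemble those of $H$. The simplest encodings, however, take $G=H$.

**Lemma 3.2.** *Let $H$ have no isolated vertices, and let $\mu$ satisfy (1) with $\lambda>0$. In the weighted graph $(H,\mu)$, every edge $uv$ satisfies*

$$\frac{\partial(\{u,v\})}{\deg(u)+\deg(v)}\le\frac{\lambda}{\lambda+2}.$$

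*With $f=\deg$, $\tau=1$ and $F=\emptyset$, this graph encodes $H$ with gap $1+2/\lambda$.*

*Proof.* For $e=uv$, let $a=\sum_{e'\sim e}\mu(e')$. The ratio equals $a/(a+2\mu(e))$, and $a\le\lambda\mu(e)$. This proves the inequality, which handles every $X$ that misses an edge. If $X$ is a vertex cover, then every $C$ disjoint from $X$ is independent, so $\partial(C)=\deg(C)$. ∎

**Example 3.3.** Auxiliary vertices can increase the gap. For a triangle, Lemma 3.2 gives at most $2$. Now let $G$ be the unweighted star whose three leaves are the vertices of the triangle, with $f=1$. Labeling two leaves scores $1$, while labeling one scores $1/3$. This encoding has gap $3$.

## 4. Long Paths with Geometric Weights

**Definition 4.1** ($t$-Subdivision)**.** Let $t\ge1$, and let $H_0$ have maximum degree at most $3$ and no isolated vertices. A *$t$-subdivision* $H$ of $H_0$ replaces each edge by a path of odd length at least $2t+1$. The lengths may differ. Put

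$$\beta_j=2^{t+j}+2^{t-j}\qquad(0\le j\le t).$$

The weights $\mu$ along each path are

$$\beta_t,\ \beta_{t-1},\ \dots,\ \beta_1,\ \beta_0,\ \dots,\ \beta_0,\ \beta_1,\ \dots,\ \beta_{t-1},\ \beta_t,$$

where $\beta_0$ occurs at least once.

These weights are integers, and all weighted degrees are at most $D=3(4^t+1)$. Poljak's identity gives

$$\mathrm{vc}(H)=\mathrm{vc}(H_0)+\tfrac12\bigl(|V(H)|-|V(H_0)|\bigr).\tag{2}$$

**Claim 4.2.** *The weights of a $t$-subdivision satisfy (1) with $\lambda=5/2+2\cdot4^{-t}$.*

*Proof.* An edge of weight $\beta_j$ with $0<j<t$ has two neighbors, of total weight $\beta_{j-1}+\beta_{j+1}=\frac52\beta_j$. An edge of weight $\beta_0$ has two neighbors, each of weight at most $\beta_1=\frac54\beta_0$. An edge of weight $\beta_t$ meets one edge of weight $\beta_{t-1}$ and at most two of weight $\beta_t$. Their total is at most $2\beta_t+\beta_{t-1}=\frac52\beta_t+\frac32$, and $\beta_t>4^t$. ∎

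The function $\lambda/(\lambda+2)$ is concave, with value $5/9$ and slope $8/81$ at $\lambda=5/2$. By Lemma 3.2, every edge $uv$ of a $t$-subdivision therefore satisfies

$$\partial(\{u,v\})\le\bigl(\tfrac59+4^{-t}\bigr)\bigl(\deg(u)+\deg(v)\bigr).\tag{3}$$

This already gives hardness for the conductance objective $\Psi^{\deg}$.

**Theorem 4.3.** *For every fixed $\eta>0$, it is NP-hard to distinguish $\max_{|L|\le k}\Psi^{\deg}(L)\ge1$ from $\max_{|L|\le k}\Psi^{\deg}(L)\le5/9+\eta$ on weighted planar graphs in which every vertex has at most three neighbors.*

*Proof.* Choose $t$ with $4^{-t}\le\eta$. Take a $t$-subdivision of a planar vertex cover instance of maximum degree $3$, and shift the budget as in (2). Vertex covers score at least $1$, and all other sets score at most $5/9+\eta$ by (3). ∎

## 5. Hardness of Approximation on Natural Graphs

To remove the importances, we replace each vertex by a cluster whose size is proportional to its weighted degree. Throughout this section, $(H,\mu)$ is a $t$-subdivision.

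**Definition 5.1** (Blow-Up)**.** A graph $G=(V,E,w)$ is an *$M$-blow-up* of $H$ if $V$ is partitioned into blocks $B_v$, $v\in V(H)$, with centers $c_v\in B_v$, such that the following hold.

- (Size). $|B_v|=M\deg(v)$.
- (Links). For $u\ne v$, the weight $w(B_u,B_v)$ is $\mu(uv)$ if $uv\in E(H)$, and $0$ otherwise.
- (Cohesion). Every $Y\subseteq B_v\setminus\{c_v\}$ satisfies $w(Y,B_v\setminus Y)\ge |Y|/M+w(Y,V\setminus B_v)$.

**Observation 5.2.** *Given Size and Links, Cohesion holds for any choice of centers if each $G[B_v]$ is $2\deg(v)$-edge-connected.*

*Proof.* Each term on the right-hand side is at most $\deg(v)$. ∎

**Lemma 5.3.** *In an $M$-blow-up of $H$,*

1. *some set $L$ of size $\mathrm{vc}(H)$ has $\Psi(L)\ge1/M$;*
2. *every $L$ with $|L|<\mathrm{vc}(H)$ is disjoint from a set $C=B_u\cup B_v$ with $\partial(C)/|C|\le(5/9+4^{-t})/M$.*

*Proof.* For the first item, let $L$ consist of the centers of the vertices in a minimum vertex cover. Fix $C\subseteq V\setminus L$ and put $\Phi(C)=\partial(C)-|C|/M$. We modify $C$ one block at a time.

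If $c_v\notin C$, remove $Y=C\cap B_v$ from $C$. If $c_v\in C$, add $Y=B_v\setminus C$ to $C$. In both cases the edges between $Y$ and $B_v\setminus Y$ leave the cut, and only edges between $Y$ and $V\setminus B_v$ can enter it. By Cohesion, $\partial(C)$ drops by at least $|Y|/M$, so $\Phi$ does not increase.

The final set is the union of the blocks whose centers were in $C$. These correspond to an independent set of $H$, so Size and Links give $\Phi=0$. Hence the original set had $\Phi(C)\ge0$.

For the second item, the blocks that meet $L$ are too few to form a vertex cover. Some edge $uv$ thus has both blocks disjoint from $L$. Apply Size, Links and (3). ∎

**Planar graphs.** Our first blow-up is built from triangles and leaves.

**Claim 5.4.** *$H$ has an unweighted $3$-blow-up of maximum degree at most $4D$, which is planar if $H$ is.*

*Proof.* Start with the centers, and orient $H$ arbitrarily. For each edge $e$ from $u$ to $v$, create $\mu(e)$ pairs of new vertices $x,x'\in B_u$. For each pair, add the triangle $c_uxx'$ and the edge $xc_v$. Block $B_u$ now has at most $1+2\deg(u)\le3\deg(u)$ vertices. Attach leaves to $c_u$ until it has exactly $3\deg(u)$.

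Size, Links and the degree bound are immediate. The graph arises from $H$ by duplicating edges, subdividing edges and attaching leaves, so planarity is preserved.

Both sides of Cohesion are additive over the components of $G[B_u]-c_u$. For a leaf, the inequality reads $1\ge1/3$. For a nonempty $Y\subseteq\{x,x'\}$, the left side is $2$ and the right side is at most $2/3+1$. ∎

**A layout in the plane.** Let $H_0$ be planar, with maximum degree at most $3$ and no isolated vertices. In polynomial time, $H_0$ can be drawn on an integer grid of polynomial size, with vertices at grid points and edges as internally disjoint grid paths (Valiant, 1981; Tamassia & Tollis, 1989). Scale the drawing by $21t$, and call the integer points on it *sites*.

If two sites are at distance $1$, one of them is interior to a scaled grid segment that contains the other. They are therefore consecutive on the drawing. All other pairs of sites are at distance at least $\sqrt2$.

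We partition the sites into *regions*, each consisting of *core* sites and *end* sites.

- The region of a vertex of $H_0$ has that vertex as its core and the adjacent sites as its ends.
- On each edge of $H_0$, at least $21t-3\ge18$ sites remain. Every integer from $18$ on is a sum of terms from $\{6,7,8\}$. We can thus split these sites into an even number of consecutive runs of $3$ or $4$ sites. Each run is a region, with its first and last sites as ends and the rest as its core.

Each edge carries at least $(21t-3)/4\ge2t$ runs. Contracting the regions therefore gives a $t$-subdivision $H$ of $H_0$. Every edge $e$ of $H$ corresponds to two adjacent end sites, which we call *partners*. An end site is adjacent only to its partner and to one core site of its own region.

**Unit disk graphs.** We place several data points at each site.

**Claim 5.5.** *This graph $H$ has a $5$-blow-up that is the unit disk graph of a multiset of integer points, each of multiplicity at most $5D$.*

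*Proof.* For each edge $e$, put $\mu(e)$ points on one partner and one point on the other. This places at most $\deg(v)$ points in region $v$. Bring the total to $5\deg(v)$ by adding points to its one or two core sites, at least $2\deg(v)$ on each. The points of the region form $B_v$, and Size and Links hold.

Of any two adjacent sites in region $v$, at least one is a core site. Their points thus form a clique with more than $2\deg(v)$ vertices. Every nontrivial cut of $B_v$ splits one of these cliques, so it has at least $2\deg(v)$ edges. Observation 5.2 applies. ∎

**Nearest neighbor graphs.** Here we move the partners closer together and spread out the cores.

**Claim 5.6.** *Let $\kappa=4D$ and $M=20\kappa+2$. The same graph $H$ has an $M$-blow-up that is the $\kappa$-nearest neighbor graph of a multiset of rational points.*

*Proof.* Populate the end sites as before, and move each by $0.1$ towards its partner. Bring the total in region $v$ to $M\deg(v)$ with points evenly spaced along a segment, including its endpoints. If there are two core sites, use the segment joining them. Otherwise use a horizontal segment of length $0.01$ starting at the core site. Each core receives at least $20\kappa+1$ points, so the spacing is at most $1/(20\kappa)$.

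A core point has at least $\kappa$ other points of its core within distance $0.05$. Everything outside its core is at distance at least $0.89$. Its $\kappa$ nearest neighbors therefore lie in its core, and they include all points at most $\kappa/2$ positions away. The core is thus covered by a chain of overlapping cliques of size $\kappa/2+1$, which makes it $2D$-edge-connected.

Now consider a point on an end site for the edge $e$. The other $\mu(e)$ points on the two partners are within distance $0.8$. The points of its own core are at distance at least $0.89$, and at least $\kappa$ of them are within $1.15$. All remaining points are at distance at least $\sqrt2-0.2>1.2$. The point therefore selects the other $\mu(e)$ points on the partners and $\kappa-\mu(e)\ge3D$ points of its own core.

It follows that Links holds and every block is $2D$-edge-connected. Observation 5.2 applies again. ∎

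*Proof of Theorem 1.1.* Choose the least $t$ with $7\cdot4^{-t}\le\epsilon$. Then $D=O(1/\epsilon)$ and

$$\frac1{5/9+2\cdot4^{-t}}\ge\frac95-\frac{162}{25}\,4^{-t}\ge\frac95-\epsilon.\tag{4}$$

Let $(H_0,k_0)$ be a planar vertex cover instance of maximum degree $3$, with isolated vertices removed. Construct $H$ from the layout and set $k=k_0+(|V(H)|-|V(H_0)|)/2$. By (2), $\mathrm{vc}(H)\le k$ if and only if $\mathrm{vc}(H_0)\le k_0$. The blow-ups of Claims 5.4–5.6 can be built in polynomial time. Lemma 5.3 and (4) prove cases 1, 2 and 4, with $\tau=1/M$.

For case 3, use the points of Claim 5.5 and divide all kernel weights by $\gamma$. Coinciding points now have weight $1/\gamma\ge1$, and points at distance $1$ have weight $1$. These weights dominate those of the unit disk graph, so $\mathrm{vc}(H)\le k$ still gives $\mathrm{OPT}_k\ge1/5$.

Coinciding points lie in the same block. For a union of blocks $C$, the boundary therefore exceeds its value in the unit disk graph by at most $\zeta|C|$, where

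$$\zeta=5D\sum_{z\in\mathbb Z^2,\ \|z\|^2\ge2}\gamma^{\|z\|^2-1}.$$

This quantity depends only on $t$ and $\gamma$, and tends to $0$ with $\gamma$. Fix a rational $\gamma$ with $\zeta\le4^{-t}/5$. If $\mathrm{vc}(H)>k$, Lemma 5.3 gives $\mathrm{OPT}_k\le(5/9+2\cdot4^{-t})/5$. Undoing the scaling and using (4) proves case 3 with $\tau=\gamma/5$. ∎

*Proof of Theorem 1.2.* Keep the same $t$, so that $t=O(\log(1/\epsilon))$. Take a gap instance $(H_0,k_0)$ of cubic vertex cover with $m$ edges. We may assume $k_0\ge m/3$, since no smaller cover exists. Replace every edge by a path of length $2t+1$, apply Claim 5.4, and set $k=k_0+tm\le(1+3t)k_0$.

In the yes case, $\mathrm{vc}(H)\le k$. In the no case, (2) gives

$$\mathrm{vc}(H)>k+c_0k_0\ge\Bigl(1+\frac{c_0}{1+3t}\Bigr)k.$$

Lemma 5.3 and (4) complete the proof. ∎

## 6. The Limit of Encodings

Example 3.3 shows that an auxiliary network can outperform the eigenvector weights. Our main lemma shows that this is impossible on bipartite graphs.

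**Lemma 6.1.** *If $H$ has an encoding with gap $\alpha$, then every induced bipartite subgraph $H'$ with at least one edge satisfies $\lambda(H')\le2/(\alpha-1)$.*

*Proof.* Let $P,Q$ be the sides of $H'$. Put $T=V(H)\cup F$ and $d=\tau f$. Both sides are independent in $H$, so the label sets $T\setminus P$ and $T\setminus Q$ score at least $\tau$. Let $g_1$ and $g_2$ be their respective flows from Fact 2.1, and set

$$h=\tfrac12(g_1+g_2),\qquad z=\tfrac12(g_1-g_2).$$

On every edge of $G$,

$$|h|+|z|=\max\{|g_1|,|g_2|\}\le w.\tag{5}$$

Outside $T$ we have $\mathrm{out}_h=d$ and $\mathrm{out}_z=0$. Decompose $z$ into cycles and paths that follow its direction on every edge, with each path running from a vertex of positive net outflow to one of negative net outflow. All path endpoints lie in $T$. The paths with an endpoint at $x$ have total value $b(x)=|\mathrm{out}_z(x)|$. For an edge $uv$ of $H'$, let $y(uv)$ be the total value of the paths whose endpoints are $u$ and $v$. We show that $y$ is positive and satisfies (1) on $H'$.

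Fix $e=uv$ with $u\in P$ and $v\in Q$. Since $V(H)\setminus\{u,v\}$ is not a vertex cover, there is a nonempty set $C$ with

$$C\cap T\subseteq\{u,v\}\qquad\text{and}\qquad\alpha\,\partial(C)\le d(C).$$

In particular $\partial(C)<d(C)$. Hence $C$ must meet both $T\setminus P$ and $T\setminus Q$, which gives $C\cap T=\{u,v\}$. Let $h_C$ and $z_C$ be the sums of $|h|$ and $|z|$ over the edges crossing $C$.

As $g_1=h+z$ has outflow $d(u)$ at $u$, we have $d(u)\le\mathrm{out}_h(u)+b(u)$. Likewise $g_2=h-z$ gives $d(v)\le\mathrm{out}_h(v)+b(v)$. At every other vertex of $C$, $d$ equals $\mathrm{out}_h$. Summing over $C$ yields

$$d(C)\le h_C+b(u)+b(v).$$

The paths with exactly one endpoint in $\{u,v\}$ have total value $a=b(u)+b(v)-2y(e)$. Their other endpoints lie outside $C$, so $a\le z_C\le\partial(C)$. Together with (5), this gives

$$d(C)\le h_C+z_C+2y(e)\le\partial(C)+2y(e).$$

Therefore $y(e)>0$ and $(\alpha-1)\partial(C)\le2y(e)$. Finally, the paths counted by $y(e')$ for the edges $e'\sim e$ are distinct, and all are counted by $a$. We obtain

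$$\sum_{e'\sim e}y(e')\le a\le\partial(C)\le\frac2{\alpha-1}\,y(e),$$

as required. ∎

Lemmas 3.2 and 6.1 determine the best gap for bipartite graphs.

**Corollary 6.2.** *For a connected bipartite graph $H$ with at least two edges, the largest gap of any encoding is exactly $1+2/\lambda(H)$.*

The *long claw* $S_t$ consists of three paths of $t$ edges that share one endpoint.

**Claim 6.3.** $\lambda(S_t)\ge5/2-4^{1-t}$.

*Proof.* Define $x$ on the edges by giving each path the values $1,\frac12,\dots,2^{1-t}$, starting from the common endpoint. Then

$$x^\top x=3\sum_{j=0}^{t-1}4^{-j}\le4,\qquad x^\top A_{S_t}x=6+3\sum_{j=0}^{t-2}4^{-j}=10-4^{2-t}.$$

The Rayleigh quotient gives the claim. ∎

**Theorem 6.4** (Chudnovsky & Rzążewski, 2026)**.** *For fixed $t$ and $r$, maximum weight independent set is solvable in polynomial time on graphs that contain neither $S_t$ nor $K_{r,r}$ as an induced subgraph.*

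*Proof of Theorem 1.3.* Suppose $\alpha<9/5$. For a large enough constant $t$, Lemma 3.2 and Claim 4.2 show that every $t$-subdivision has an encoding with gap $\alpha$. Vertex cover is NP-hard on these graphs by (2).

Suppose $\alpha>9/5$. Then $2/(\alpha-1)<5/2$, so we can fix $t$ with $5/2-4^{1-t}>2/(\alpha-1)$. The graphs $S_t$ and $K_{3,3}$ are bipartite, and $\lambda(K_{3,3})=4$. By Lemma 6.1 and Claim 6.3, a graph with an encoding of gap $\alpha$ contains neither as an induced subgraph. Theorem 6.4 finds a maximum independent set, whose complement is a minimum vertex cover. The algorithm does not need to be given the encoding. ∎

## 7. Conclusion

The hardness factor for graph label selection rises from $3/2$ to $9/5-\epsilon$, and it applies to standard similarity graphs of two-dimensional data. Unless P = NP, a larger constant requires a reduction that is not an encoding of vertex cover in the sense of Definition 3.1.

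We do not know whether $9/5$ is the true approximation threshold. An intermediate question concerns instances in which no label set scores strictly between $\tau/\alpha$ and $\tau$. On these, finding a smallest set with score at least $\tau$ is NP-hard for $\alpha<9/5$ and $f=\deg$, by the construction of Section 4. Is it always solvable in polynomial time for $\alpha>9/5$?
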